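# The Sample Complexity of sa-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration for $L_p$ robust Markov decision processes (MDPs) costs about as much as for non-robust MDPs when the uncertainty ball lies inside the simplex. We ask whether learning is equally cheap for an arbitrary nominal kernel, and show that it is not for any $p>1$. We consider sa-rectangular $L_p$ balls with a common radius, intersected with the simplex, and a generative model with $S$ states, $A\ge2$ actions and effective horizon $H\ge2$. Let $1/p+1/q=1$. At the hardest radius, and for $\epsilon\le c_p/\log^{12}S$, finding an $\epsilon$-optimal policy takes
$$\tilde\Theta\Big(\frac{SAH^3\min\{H,S^{1/q}\}}{\epsilon^2}+\frac{S^2AH^2}{\epsilon}\Big)\ \text{ samples if }1<p<\infty,\qquad \tilde\Theta\Big(\frac{S^2AH^3\min\{H,S\}}{\epsilon^2}\Big)\ \text{ if }p=\infty .$$
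The non-robust rate is $\tilde\Theta(SAH^3/\epsilon^2)$. More generally, for radii at most $1/8$ and $\epsilon$ below a constant, we find the minimax rate jointly in all five parameters, up to logarithms, outside one window of polylogarithmic width. The plug-in method attains this rate, and the lower bounds allow adaptive sampling. In particular, a published upper bound that is linear in $S$ for all $p$ cannot hold for $p>1$.

## 1 Introduction

A robust MDP evaluates a policy against the worst transition kernel in an uncertainty set [1, 2]. Among the most common sets are $L_p$ balls around a nominal kernel. Building on [3], Kumar, Levy, Wang and Mannor [4] showed that, if the ball lies inside the simplex, the robust Bellman operator is the nominal one minus an explicit penalty. Robust value iteration is then as fast as its non-robust version, up to logarithms. They proposed this as a route to learning robust policies from samples.

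This raises a statistical question: is an $L_p$ robust MDP as easy to *learn* as a non-robust one? A nominal kernel with a single zero entry already forces us to intersect the ball with the simplex, so we ask the question in that setting.

For $p=1$ the answer is yes. With radius $\beta$, the minimax rate is $\tilde\Theta(SAH^2\min\{H,1/\beta\}/\epsilon^2)$ [5], which never exceeds the non-robust rate [6]. Clavier, Le Pennec and Geist [7] state the bound $\tilde O(SAH^4/\epsilon^2)$ for every $p$ and every radius, and [8] argues that the $L_1$ picture extends to smooth norms. We show that the answer is no for every $p>1$, and we determine the rate.

**Contributions:**

- We bound the error of the plug-in policy for every $p\in(1,\infty]$, radius $\beta\le1$ and accuracy $\epsilon\le H$ (Theorem 1).
- We prove a matching lower bound, up to logarithms, against adaptive learners. It needs $\beta\le1/8$, $H\ge2$ and small $\epsilon$, and it excludes one polylogarithmic window (Theorem 2, Corollary 1).
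- At the hardest radius and for small $\epsilon$, the rate has a term quadratic in $S$, and it is quartic in $H$ once $S\ge H^q$. For $L_\infty$ with $S\ge H$ it is $\tilde\Theta(S^2AH^4/\epsilon^2)$ (Corollary 2).
- At a constant radius with many states, the exponent of $1/\epsilon$ is $\max\{2,1/(p-1)\}$. So even the usual $\epsilon^{-2}$ law fails when $p<3/2$ (Corollary 3).

## 2 Preliminary

### 2.1 Notations

Fix $p\in(1,\infty]$ and its conjugate $q\in[1,\infty)$. Positive constants $c,C$ depend only on $p$ and may change between lines. The symbol $\asymp$ means equality up to such constants, and $\tilde\Theta$ also hides powers of $\log(SAH/\epsilon)$. We write $x_\pm=\max\{\pm x,0\}$ and $\mathrm{sp}(v)=\max v-\min v$. A *row* is an element of the simplex $\Delta_{\mathcal S}$.

### 2.2 Robust Markov Decision Processes

There are $S$ states and $A$ actions, rewards $r(s,a)\in[0,1]$, a discount $\gamma<1$ and nominal rows $P_{sa}$. Put $H=1/(1-\gamma)$. For a radius $\beta\in(0,1]$, the robust expectation is
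$$\sigma(P,v)=\min\{\langle x,v\rangle: x\in\Delta_{\mathcal S},\ \|x-P\|_p\le\beta\}.$$
The robust value $v^\pi$ of a stationary policy is its smallest value over kernels whose rows lie in these balls. The functions $v^\pi$ and $v^*=\max_\pi v^\pi$ are the fixed points of the monotone $\gamma$-contractions [1, 2]
$$(\mathcal T^\pi v)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\sigma(P_{sa},v)\big],\qquad (\mathcal T^*v)(s)=\max_a\big[r(s,a)+\gamma\sigma(P_{sa},v)\big].$$
A policy is $\epsilon$-optimal if $\|v^*-v^\pi\|_\infty\le\epsilon$.

### 2.3 Learning with a generative model

The learner knows everything except the nominal rows. A query at $(s,a)$ returns an independent draw from $P_{sa}$, and queries may be adaptive. Let $T^*=T^*(S,A,H,\beta,\epsilon)$ be the smallest total number of queries with which some learner returns an $\epsilon$-optimal stationary policy with probability at least $4/5$ on every instance.

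## 3 Method

The rate is built from the four quantities in Table 1.

**Table 1: Parameters of the rate**

| Quantity | Meaning |
|---|---|
| $B=\min\{H,1/\beta\}$ | order of the largest span of $v^*$ |
| $N=\min\{S,\beta^{-q}\}$ | number of states over which the adversary needs to spread its budget |
| $\rho=\beta N^{1/q}=\min\{1,\beta S^{1/q}\}$ | order of the largest mass the adversary can move |
| $X=HB/\epsilon$ | inverse of the relative accuracy needed in one backup |

We also define
$$\Gamma=\begin{cases}NX\,\min\{S/N,\ X^{q-1}\}^{2-p},&1<p<2,\\ NX,&2\le p<\infty,\\ N\rho X^2,&p=\infty.\end{cases}$$

Inside the simplex, [4] gives $\sigma(P,v)=\langle P,v\rangle-\beta\min_\omega\|v-\omega\mathbf 1\|_q$, which is affine in $P$. Two new effects appear at the boundary.

**The backup depends on the sizes of the atoms of $P$.** Let $v$ be $1$ on half of the states and $0$ elsewhere. Let $P$ be uniform on the first half, and let $\beta=S^{-1/q}$. Then $\sigma(P,v)=1/2$. An empirical row $\hat P$ from $n$ draws has at most $n$ atoms, so $\sigma(\hat P,v)\ge1-(n/S)^{1/q}$. This effect produces the term $\Gamma$.

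**Samples can be much noisier than the worst-case dynamics.** A self-loop loses mass at most $\beta$ per step, so values can differ by order $B$. A spread-out row can lose mass $\rho\gg\beta$. The lost mass adds variance $\rho B^2$ to the samples, although the worst-case chain never uses it. This effect produces the term $\rho X^2$.

### 3.1 The plug-in policy

Draw $n$ samples at every pair and form the empirical rows $\hat P_{sa}$. Let $\hat\pi$ be a deterministic optimal policy of the robust MDP centred at these rows.

**Theorem 1** (Upper bound). *Let $\beta\in(0,1]$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. If*
$$n\ge C\Big(\frac{H^2B}{\epsilon^2}+\rho X^2+\Gamma\Big)\log\frac{2SAHn}{\delta},$$
*then $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$. If $\rho X\le c$, the term $\Gamma$ can be dropped.*

*Proof outline.* Duality makes $\sigma$ separable over next states. Its sampling error splits into a linear part and a curvature part. A total variance argument controls the linear part, and the curvature part gives $\Gamma$. See Appendices B and C. ∎

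### 3.2 Lower bounds

**Theorem 2** (Lower bound). *Let $S\ge3$, $A\ge2$, $H\ge2$, $\beta\le1/8$ and $\epsilon\le c$. Then:*

*(a) $T^*\ge c\,SA\,(H^2B/\epsilon^2+\rho X^2)$.*

*(b) If also $\rho X\ge C\log^{12}S$, then $T^*\ge c\,SA\,\Gamma/\log^{C}S$.*

*Proof outline.* We hide one better action in each of $\lfloor S/3\rfloor$ states, and arrange that the worst-case chain spends a constant fraction of its time in these states. For (a), the better action sends slightly more mass to valuable states. For (b), many atoms sit near the size at which the adversary stops erasing them completely. The better action differs only in the law of these atoms, and its first $\Theta(\log S)$ moments agree with those of the other actions. See Appendices D, E and F. ∎

## 4 Sample complexity

Throughout this section, assume the conditions in the first sentence of Theorem 2.

**Corollary 1** (All radii). *If $\rho X\ge C\log^{12}S$, then*
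$$T^*=\tilde\Theta\Big(SA\Big[\frac{H^2B}{\epsilon^2}+\frac{\rho H^2B^2}{\epsilon^2}+\Gamma\Big]\Big).$$
*If $\rho X\le c$, then $T^*=\tilde\Theta(SAH^2B/\epsilon^2)$.*

*Proof.* Combine the two theorems. In the second case, $\rho X^2\le cX\le cH^2B/\epsilon^2$. ∎

The adversary changes values by $O(\rho HB)$. The uncovered window is therefore the one where $\epsilon$ is within a polylogarithmic factor of this bound on its entire effect.

**Corollary 2** (Hardest radius). *If $\epsilon\le c/\log^{12}S$, then $\sup_{\beta\le1/8}T^*$ is given by the last two rows of Table 2.*

*Proof.* For every $\beta$ we have $\rho B^2\le H\min\{H,S^{1/q}\}$ and $N\le S$. For finite $p$ we also have $\Gamma\le SH^2/\epsilon$. Theorem 1 gives the upper bounds.

For the lower bounds take $\beta=\frac18\min\{1/H,S^{-1/q}\}$. Then $B=H$, $N=S$ and $\rho=\frac18\min\{1,S^{1/q}/H\}$. Since $\rho X\ge H/(8\epsilon)$, Corollary 1 applies. ∎

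**Table 2: Minimax sample complexity at the hardest radius, for small $\epsilon$**

| Model | Samples, up to logarithms |
|---|---|
| Non-robust [6] | $SAH^3/\epsilon^2$ |
| $L_1$ [5] | $SAH^3/\epsilon^2$ |
| $L_p$, $1<p<\infty$ | $SAH^3\min\{H,S^{1/q}\}/\epsilon^2+S^2AH^2/\epsilon$ |
| $L_\infty$ | $S^2AH^3\min\{H,S\}/\epsilon^2$ |

**Corollary 3** (Constant radius). *Let $p<\infty$, $\beta=1/8$, $H/\epsilon\ge C\log^{12}S$ and $S\ge(H/\epsilon)^{q-1}$. Then*
$$T^*=\tilde\Theta\big(SA\,(H/\epsilon)^{\max\{2,\,1/(p-1)\}}\big).$$

*Proof.* Here $B,N,\rho\asymp1$ and $\Gamma\asymp X^{\max\{1,q-1\}}$, where $q-1=1/(p-1)$. Apply Corollary 1. ∎

## 5 Conclusion and future work

Among sa-rectangular $L_p$ balls, only $p=1$ keeps learning as easy as in non-robust MDPs at all radii. For $p>1$ the boundary of the simplex costs extra powers of both $S$ and $H$. In the range of Corollary 1, no learner improves on the plug-in method by more than logarithms.

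For $p=\infty$, s-rectangular and sa-rectangular balls with a common radius coincide, so our results cover both. We do not treat s-rectangular balls with finite $p$. The window $c<\rho X<C\log^{12}S$ and the sharp logarithmic factors are also not settled here.

## References

1. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
2. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
3. E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. NeurIPS, 2021.
4. N. Kumar, K. Levy, K. Wang, S. Mannor. Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327.
5. L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
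6. M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.*, 2013.
7. P. Clavier, E. Le Pennec, M. Geist. Towards minimax optimality of model-based robust reinforcement learning. UAI, 2024. arXiv:2302.05372.
8. P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. NeurIPS, 2024.
9. A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
10. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
11. J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
12. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
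13. Y. Wang, Z. Deng, N. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
14. A. Asadi, K. Chatterjee, A. Montaseri, A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.

## How to read the appendix

1. Appendix A discusses earlier work.
2. Appendix B analyses a single backup, and Appendix C deduces Theorem 1.
3. Appendix D turns hard rows into hard MDPs, and Appendix E builds random rows that are hard to tell apart.
4. Appendix F proves Theorem 2.

## A Related Work

**$L_p$ balls.** The closest work is [7], which studies our uncertainty sets and gives a dual formula for $\sigma$. Its Theorem 4.1 states that $\tilde O(H^4/\epsilon^2)$ samples per pair suffice for every $p\ge1$ and $\beta>0$. Corollary 2, with $H=2$ and $\epsilon=c/\log^{12}S$, rules this out for $p>1$. That paper measures suboptimality through $Q$-values, which the remark in Appendix D covers.

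The follow-up [8] gives the $L_1$ rate for smooth norms, plus a term of lower order in $1/\epsilon$. Theorem 2(a) shows that, for $p>1$, such a leading term needs a constant that grows with $S$. Planning with a known kernel is a separate question, studied in [4, 14].

**Other uncertainty sets.** Robustness is known to make learning harder for $\chi^2$ balls [5] and KL balls [13]. Those results do not cover norm balls.

**Techniques.** The total variance argument comes from [6] and was combined with a span bound in [5]. The leave-one-out argument comes from [9]. Moment matching is the standard way to prove lower bounds for nonsmooth functionals [10, 11, 12]. For $p=\infty$, our single-row problem is a close relative of $L_1$ distance estimation [11].

## B The robust expectation

Every $x$ in the ball around $P$ is within total variation distance $\rho$ of $P$, by Hölder's inequality. Hence
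$$|\sigma(P,v)-\langle P,v\rangle|\le\rho\,\mathrm{sp}(v),\qquad \mathrm{Var}_P(v)\le\mathrm{Var}_x(v)+\rho\,\mathrm{sp}(v)^2.\tag{1}$$

### B.1 Duality

Let $v\in[0,b]^S$ with $\min v=0$. For multipliers $\lambda\ge0$ and $\eta$, define
$$\phi_i(y)=\eta y+\inf_{x\ge0}\{(v_i-\eta)x+\lambda|x-y|^p\}.$$
When $p=\infty$, omit all terms containing $\lambda$ and impose $|x-y|\le\beta$ instead. We only use multipliers for which all $\phi_i$ are finite.

**Lemma 1.** *We have*
$$\sigma(P,v)=\max_{0\le\eta\le b,\ 0\le\lambda\le b\beta^{-p}}\ \sum_i\phi_i(P_i)-\lambda\beta^p.$$
*Each $\phi_i$ is convex, and its right derivative lies in $[0,v_i]$ and equals*
$$\phi_i'(y)=\begin{cases}\min\{v_i,\ \eta+p\lambda y^{p-1}\},&p<\infty,\\ v_i-(v_i-\eta)_+\mathbf 1(y<\beta),&p=\infty.\end{cases}$$
*Let $\tau_i=\inf\{y\ge0:\phi_i'(y)=v_i\}\in[0,\infty]$. If the multipliers are optimal for $P$, then $\sum_i\min\{P_i,\tau_i\}\le\rho$.*

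*Proof.* The point $x=P$ satisfies the norm constraint strictly, and the other constraints are affine. So strong duality holds and the dual maximum is attained.

The dual objective is concave in $\eta$, with supergradient $1-\sum_ix_i$ at any minimizer $x$. At $\eta=0$ we can take $x\le P$, and at $\eta=b$ we can take $x\ge P$ whenever the objective is finite. So we may restrict to $\eta\in[0,b]$. The objective is at most $b-\lambda\beta^p$ and $\sigma\ge0$, which bounds $\lambda$.

Solving the scalar problem gives the derivative. If $v_i>\eta$, its unique minimizer is $(y-\tau_i)_+$. Otherwise $\tau_i=0$. A primal optimum minimizes the Lagrangian, so it removes $\min\{P_i,\tau_i\}$ from each state with $\tau_i>0$. The total removed mass is at most $\rho$. ∎

### B.2 Error of one empirical backup

**Lemma 2.** *Fix $P$ and $v$ with $\mathrm{sp}(v)\le b$. Let $\hat P$ be the empirical row of $n$ draws, and let $k\le n/(C\log(2Sn/(\beta\delta)))$. Assume $k\ge N$ if $p<\infty$, and $k\ge1/\beta$ if $p=\infty$. With probability at least $1-\delta$,*
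$$|\sigma(\hat P,v)-\sigma(P,v)|\le C\sqrt{\frac{\mathrm{Var}_P(v)}k}+Cb\Big(\sqrt{\frac\rho k}+\frac1k+E\Big),\tag{2}$$
*where $E=\frac Nk\min\{\frac SN,\frac kN\}^{(2-p)_+}$ for $p<\infty$, and $E=\sqrt{N\rho/k}$ for $p=\infty$.*

*Proof.* Shift $v$ so that $\min v=0$. For given multipliers put $f_i=v_i-\phi_i'(P_i)\in[0,b]$. The vector $f$ is Lipschitz in the multipliers, so these vectors have a $(b/n)$-net in the sup norm of size $(2n/\beta)^C$.

Let $y_i=\max\{P_i,\hat P_i\}$, so that $\sum_iy_i\le2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the following hold for all $i$ and all multipliers:
$$|\langle\hat P-P,v\rangle|\le C\sqrt{\mathrm{Var}_P(v)/k}+Cb/k,$$
$$|\langle\hat P-P,f\rangle|\le C\sqrt{b\langle P,f\rangle/k}+Cb/k,\qquad(\hat P_i-P_i)^2\le Cy_i/k.$$
The last bound is trivial when $y_i\le1/k$. It implies $P_i\le2\hat P_i+C/k$.

Apply convexity of the $\phi_i$ twice, with the multipliers optimal for $P$ and with those optimal for $\hat P$. For one of these two choices,
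$$|\sigma(\hat P,v)-\sigma(P,v)|\le|\langle\hat P-P,v-f\rangle|+R,\qquad R=\sum_i\big(\phi_i'(\hat P_i)-\phi_i'(P_i)\big)(\hat P_i-P_i).$$

*Linear part.* If $\rho=1$, use $\langle P,f\rangle\le b$. Otherwise $N=S$. Since $f_i>0$ requires $P_i<\tau_i$, Lemma 1 gives, for either choice,
$$\langle P,f\rangle\le b\sum_i\min\{P_i,\tau_i\}\le b(2\rho+CS/k).$$
The term $S/k$ contributes at most $Cb\sqrt S/k\le CbE$ to (2).

*Curvature part, $p<\infty$.* Only states with $v_i>\eta$ contribute to $R$. For these put $\psi_i=\phi_i'-\eta\in[0,b]$. For $y'\le y$ we have $\psi_i(y')\ge(y'/y)^{p-1}\psi_i(y)$, and hence $\psi_i(y)-\psi_i(y')\le p\,\psi_i(y)(y-y')/y$. Therefore
$$R\le C\sum_i\psi_i(y_i)\min\{y_i,1/k\}.$$
If $\rho<1$, this is at most $CbS/k=CbE$.

If $\rho=1$, then $\beta^{-p}=N^{p-1}$, so $\psi_i(y)\le pb\min\{1,(Ny)^{p-1}\}$. For $p\ge2$ this is at most $pbNy$, which gives $R\le CbN/k$. For $p<2$ we use
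$$\sum_iy_i^{p-1}\min\{y_i,1/k\}\le2\min\{S^{2-p}/k,\ k^{1-p}\},$$
which again gives $R\le CbE$.

*Curvature part, $p=\infty$.* State $i$ contributes only if $\min\{P_i,\hat P_i\}<\beta\le y_i$. There are at most $2N$ such states. Each has $|\hat P_i-P_i|\le C\sqrt{\beta/k}$, because $k\ge1/\beta$. Thus $R\le CbN\sqrt{\beta/k}=CbE$. ∎

## C Proof of Theorem 1

Put $k=n/(C\log(2SAHn/\delta))$. Suppose $\rho X>c$. Then $1/\beta\le CSX\le CSn$, so the logarithm in Lemma 2 is covered. Its other hypotheses hold because $\Gamma\ge N$ for $p<\infty$ and $\Gamma=(\rho X)^2/\beta$ for $p=\infty$. If instead $\rho X\le c$, then (1) and Bernstein's inequality give (2) with $E=\rho$.

Let $\hat v\in[0,H]^S$ be the empirical optimal value.

**Span.** The adversary can mix any row with weight $\beta/2$ on a minimizer of $\hat v$. Hence $\mathrm{sp}(\hat v)\le1+\gamma(1-\beta/2)\,\mathrm{sp}(\hat v)$, which gives $\mathrm{sp}(\hat v)\le2B$.

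**Removing the dependence on the samples.** For a state $s$ and $t\in[0,H]$, let $\hat v^{s,t}$ be the fixed point of the empirical operator with coordinate $s$ pinned to $t$. It is independent of the samples at $s$ and is $1$-Lipschitz in $t$. It equals $\hat v$ when $t=\hat v(s)$.

Apply (2) to these vectors for $t$ in a grid of mesh $1/n$, take a union bound, and then use (1). With probability at least $1-\delta$, for every $(s,a)$ and every $x$ in the ball around $P_{sa}$,
$$e(s,a):=|\sigma(\hat P_{sa},\hat v)-\sigma(P_{sa},\hat v)|\le C\sqrt{\mathrm{Var}_x(\hat v)/k}+\xi,\qquad\xi=CB\big(\sqrt{\rho/k}+1/k+E\big).\tag{3}$$

**Two comparison chains.** Let $\pi^*$ be a deterministic optimal policy. Let $Q_1$ be the true worst-case transition matrix for $\hat v$ along $\pi^*$. Let $Q_2$ be the true worst-case matrix for $v^{\hat\pi}$ along $\hat\pi$. Write $r_j,e_j$ for $r,e$ along the corresponding policy. Then
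$$r_1+\gamma Q_1\hat v\le\hat v+e_1,\qquad\hat v\le r_2+\gamma Q_2\hat v+e_2.\tag{4}$$
Also $v^*\le r_1+\gamma Q_1v^*$ and $v^{\hat\pi}=r_2+\gamma Q_2v^{\hat\pi}$. With $G_j=(I-\gamma Q_j)^{-1}$, we obtain
$$v^*-v^{\hat\pi}\le G_1e_1+G_2e_2.$$

**Total variance.** Put $u_1=\max\hat v-\hat v$ and $u_2=\hat v-\min\hat v$, and drop the index $j$. In both cases $0\le u\le2B$, and (4) gives $Qu\ge u-1-e$. So $(Qu)^2\ge u^2-4B(1+e)$ entrywise. Since $B\le H$,
$$\mathrm{Var}_Q(\hat v)=Qu^2-(Qu)^2\le(\gamma Q-I)u^2+8B+4Be.$$
Let $Z=\|Ge\|_\infty$. Applying $G$ gives $G\,\mathrm{Var}_Q(\hat v)\le8BH+4BZ$. The rows of $G$ sum to $H$, so (3) and Jensen's inequality yield
$$Z\le C\sqrt{HB(H+Z)/k}+H\xi.$$
Solving for $Z$,
$$\|v^*-v^{\hat\pi}\|_\infty\le C\sqrt{H^2B/k}+CHB\big(\sqrt{\rho/k}+1/k+E\big).$$

We have $X\le H^2B/\epsilon^2$, and $k\ge C\Gamma$ implies $E\le c/X$. In the case $\rho X\le c$ we have $E=\rho\le c/X$ directly. So the right-hand side is at most $\epsilon$. ∎

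## D From hard rows to hard MDPs

From now on the hypotheses of Theorem 2 hold. Fix a set $\mathcal Z$ of $M=\lfloor S/3\rfloor$ states.

**Lemma 3.** *Let $w\in[0,B/8]^S$ vanish on $\mathcal Z$. Let $\Pi_0,\Pi_1$ be distributions over rows. Suppose that for some $m$, some $g\ge1000\epsilon/H$ and some integer $n_0\ge1$:*

1. *Every row in either support has $P(z)\ge1/(2M)$ for all $z\in\mathcal Z$, and $\sigma(P,w)\le1/2$.*
2. *Under $\Pi_0$, $\sigma(P,w)\le m-g$. Under $\Pi_1$, $m\le\sigma(P,w)\le m+g/1000$.*
3. *The laws of $n_0$ draws from a row $P\sim\Pi_j$, for $j=0,1$, are within total variation distance $1/16$.*

*Then $T^*>MAn_0/256$.*

*Proof.* **Instance.** Independently for each $s\in\mathcal Z$, choose a uniform action $a_s$. Draw its row from $\Pi_1$ and the rows of the other actions independently from $\Pi_0$. All these actions have reward $\frac12-\gamma m\in[0,1]$.

At $s\notin\mathcal Z$, all actions share one row $P_s$. It moves to a uniform state of $\mathcal Z$ with probability $\kappa_s=\min\{1,1/(8w(s))\}$ and otherwise stays at $s$. We have $(1-\kappa_s-\beta)w(s)\le\sigma(P_s,w)\le(1-\kappa_s)w(s)$, so
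$$\kappa_sw(s)\le w(s)-\gamma\sigma(P_s,w)\le3/8.$$
Give $s$ the reward $\frac12+w(s)-\gamma\sigma(P_s,w)\in[0,1]$.

The function $v^\circ=w+H/2$ satisfies $\mathcal T^*v^\circ\ge v^\circ$. Hence $v^*\ge v^\circ$.

**Wrong actions are costly.** Let $\tilde P$ be a worst-case kernel for $w$. We may assume that it removes no mass from $\mathcal Z$, since returning such mass increases neither the norm nor the objective.

Fix a policy $\pi$. Let $d$ be its discounted occupancy measure under $\tilde P$, started uniformly on $\mathcal Z$. It has total mass $H$, and
$$\sum_{s,a}d(s,a)\big[w(s)-\gamma\sigma(P_{sa},w)\big]=0.$$
Call $s\notin\mathcal Z$ *slow* if $\kappa_s<1/2$. The bracket is at least $1/8$ at slow states, at least $-1/2$ on $\mathcal Z$, and nonnegative elsewhere. So the slow states have mass at most $4d(\mathcal Z)$, and the remaining states have mass at least $H/5$.

Each remaining state sends probability at least $1/(2M)$ to every state of $\mathcal Z$. Since $\gamma\ge1/2$, we get $d(s)\ge H/(20M)$ for all $s\in\mathcal Z$.

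Let $W=\frac1M\sum_{s\in\mathcal Z}(1-\pi(a_s|s))$, and let $\tilde v\ge v^\pi$ be the value of $\pi$ under $\tilde P$. Summing the Bellman residuals of $v^\circ$ gives
$$\frac1M\sum_{s\in\mathcal Z}(v^\circ-\tilde v)(s)=\gamma\sum_{s\in\mathcal Z,\,a}d(s,a)\big[m-\sigma(P_{sa},w)\big]\ge\gamma Hg\Big(\frac W{20}-\frac1{1000}\Big).\tag{5}$$
If $W\ge1/16$, this exceeds $Hg/1000\ge\epsilon$, so $\pi$ is not $\epsilon$-optimal.

**Wrong actions are likely.** Suppose the learner makes at most $MAn_0/256$ queries. Then at most $M/16$ states receive more than $An_0/16$ queries.

Fix $s\in\mathcal Z$. Compare the real run with a run in which the row of $(s,a_s)$ is drawn from $\Pi_0$. Couple the two runs so that the first $n_0$ draws from this row agree, except with probability $1/16$.

The comparison run is independent of $a_s$. Among its first $An_0/16$ queries at $s$, at most $A/16$ actions are queried more than $n_0$ times. So $a_s$ is such an action with probability at most $1/16$. Outside these two events the runs coincide, unless the real run makes more than $An_0/16$ queries at $s$.

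In the comparison run, $\mathbb E\,\pi(a_s|s)=1/A\le1/2$. Averaging over $s$ gives $\mathbb EW\ge\frac12-\frac3{16}=\frac5{16}$ in the real run. Hence $W\ge1/16$ with probability at least $1/4$. On some instance the learner therefore succeeds with probability at most $3/4$. ∎

*Remark.* The bound also holds for $Q$-values, with a different constant. For $s\in\mathcal Z$ we have $Q^*(s,a)-Q^\pi(s,a)\ge\gamma\langle\tilde P_{sa},v^\circ-\tilde v\rangle$. Half of the mass of $\tilde P_{sa}$ is uniform on $\mathcal Z$, and $v^\circ-\tilde v\ge-\gamma Hg/1000$ everywhere. By (5), the gap is at least $Hg/8000$ when $W\ge1/16$.

## E Moment matching

Let $D$ be an integer between $2\log_2S+13$ and $2\log_2S+16$, and let $0<\Delta\le1/2$. Draw $J\sim\mathrm{Bin}(D,1/2)$ and put $u=\Delta(2J-D)/D$. Let $\nu_0,\nu_1$ be the laws of $u$ given the two parities of $J$, in either order. Write $\mathbb E_0,\mathbb E_1$ for the corresponding expectations.

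**Lemma 4.** *Both laws have mean zero, and their moments of order less than $D$ agree. Moreover:*

- *If $D$ is even, then $|\mathbb E_1u_+-\mathbb E_0u_+|\ge\Delta/D^2$.*
- *If $D$ is odd, then $\mathbb E_1u_\pm=\mathbb E_0u_\pm$ and $|\mathbb E_1u_-^2-\mathbb E_0u_-^2|\ge\Delta^2/D^3$.*

*Proof.* For any function $F$,
$$\mathbb E_1F-\mathbb E_0F=\pm2^{1-D}\sum_j(-1)^j\binom DjF\big(\Delta(2j-D)/D\big).$$
This vanishes for polynomials of degree less than $D$. The average of the two laws is symmetric, so both means are zero. Thus $\mathbb E_ju_+=\mathbb E_ju_-$.

If $D=2l$, then $\sum_j(-1)^j\binom Dj(l-j)_+$ is the coefficient of $z^l$ in $z(1-z)^{D-2}$. Its absolute value is $\binom{D-2}{l-1}\ge2^{D-2}/D$. Multiplying by $2^{1-D}\cdot2\Delta/D$ proves the first claim.

If $D=2l+1$, the two laws are mirror images, so their expectations of $u_\pm$ agree. The sum $\sum_j(-1)^j\binom Dj(D/2-j)_+^2$ is the coefficient of $z^l$ in $\frac14(1+6z+z^2)(1-z)^{D-3}$. Its absolute value is at least $\binom{D-3}{l-1}\ge2^{D-3}/D$. Multiply by $2^{1-D}(2\Delta/D)^2$. ∎

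Let $w$ be as in Lemma 3, with a common value $\ell$ on $K$ *light* states outside $\mathcal Z$. For $u\in[-\Delta,\Delta]^K$, define a row $P^u$ as follows:

- Light state $i$ has mass $\tau(1+u_i)$.
- The other states outside $\mathcal Z$ have fixed masses, with sum at most $\frac12-2K\tau$.
- The remaining mass is uniform on $\mathcal Z$.

Under $\mathbb E_j$, the coordinates $u_i$ are now independent with law $\nu_j$.

**Lemma 5.** *Suppose that $\sigma(P^u,w)\le1/2$ for all $u$, and that*
$$G:=\mathbb E_1\sigma(P^u,w)-\mathbb E_0\sigma(P^u,w)\ge\max\big\{2000\,\epsilon/H,\ 32000\,\ell\tau\Delta\sqrt K\big\}.$$
*Then $T^*\ge cSA/(\tau\Delta^2)$.*

*Proof.* Put $n_0=\lfloor1/(4\tau\Delta^2)\rfloor\ge1$. A draw from $P^u$ can be generated as follows. With probability $2\tau$ for each $i$, toss a $\pm1$ coin with mean $u_i$. Output light state $i$ on $+1$ and a uniform state of $\mathcal Z$ on $-1$. With the remaining probability, output a state whose law does not depend on $u$.

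Suppose coin $i$ is tossed $t$ times. Relative to fair tosses, the outcomes $x_1,\dots,x_t$ have density $\prod_l(1+u_ix_l)$. By Lemma 4 and orthogonality of the monomials in $x$, the two mixtures are within total variation distance
$$\Big(\sum_{j\ge D}\binom tj\Delta^{2j}\Big)^{1/2}.$$
Here $t\sim\mathrm{Bin}(n_0,2\tau)$, so $\mathbb E\binom tj\Delta^{2j}\le(2n_0\tau\Delta^2)^j\le2^{-j}$. The coins are independent given which ones are tossed. The laws of $n_0$ draws are therefore within $K2^{(1-D)/2}\le1/64$.

By Lemma 1, $\phi_i'\in[0,\ell]$ on light states and $\phi_i'=0$ on $\mathcal Z$. So changing one $u_i$ changes $\sigma(P^u,w)$ by at most $2\ell\tau\Delta$. By the Efron–Stein inequality, its standard deviation is at most $\varsigma=\ell\tau\Delta\sqrt K$.

Let $\Pi_j$ be the law of $P^u$ conditioned on $|\sigma-\mathbb E_j\sigma|\le8\varsigma$. By Chebyshev's inequality, each conditioning changes the law by at most $1/64$. Lemma 3 now applies with $m=\mathbb E_1\sigma-8\varsigma$ and $g=G/2$. ∎

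## F Proof of Theorem 2

Put
$$N_1=\min\{M,\lfloor(8\beta)^{-q}\rfloor\}\asymp N,\qquad\rho_1=\beta N_1^{1/q}\asymp\rho.$$
Then $N_1\ge1$ and $\rho_1\le1/8$. In each construction $w=0$ on $\mathcal Z$, and $w=b$ elsewhere unless stated otherwise.

### F.1 Part (a)

Take $b=B/8$, and choose $N_1$ *good* states outside $\mathcal Z$. By Hölder's inequality, the largest mass that the norm constraint allows to move from the good states into $\mathcal Z$ is
$$R=\beta\big/\big\|(N_1^{-1/q},M^{-1/q})\big\|_p\in[\rho_1/2,\rho_1].$$
Even removal and even addition attain it.

Let $P^y$ spread mass $R+y$ uniformly over the good states and the rest uniformly over $\mathcal Z$. Then $\sigma(P^y,w)=by$.

Let $\Pi_0,\Pi_1$ be the point masses at $y_0=1/(8B)$ and $y_1=y_0+8000/X$. For $\epsilon\le c$ we have $y_1\le2y_0$. The gap is $g=b(y_1-y_0)=1000\epsilon/H$, and the first two conditions of Lemma 3 hold.

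The Kullback–Leibler divergence per draw is at most $2(y_1-y_0)^2/(R+y_0)$. By Pinsker's inequality, the third condition holds with
$$n_0\asymp(\rho+1/B)X^2=\rho X^2+H^2B/\epsilon^2.$$
Lemma 3 proves (a). ∎

### F.2 Part (b) for $p=\infty$

Take $D$ even, $\ell=b=B/8$, $K=N_1$ and $\tau=\beta$, with no fixed masses. The adversary can remove $\min\{P^u_i,\beta\}$ from every light state, and $\mathcal Z$ can absorb this mass because $K\le M$. Hence
$$\sigma(P^u,w)=b\beta\sum_i(u_i)_+.$$

Set $\Delta=2000D^2\epsilon/(Hb\rho_1)$. The hypothesis on $\rho X$ gives $\Delta\le1/2$. Since $(H/\epsilon)^2\ge\rho X$, it also gives $\sigma\le b\rho_1\Delta\le1/2$.

By Lemma 4, with the laws suitably ordered, $G\ge b\rho_1\Delta/D^2=2000\epsilon/H$. Also $\ell\tau\Delta\sqrt K=b\rho_1\Delta/\sqrt{N_1}$. So if $N_1\ge CD^4$, Lemma 5 gives
$$T^*\ge cSA/(\beta\Delta^2)\ge cSA\,N\rho X^2/D^4.$$
If $N_1<CD^4$, the same bound follows from (a). ∎

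### F.3 Part (b) for $1<p<\infty$

Take $D$ odd. We will choose $b\le B/8$, an integer $K\in[N_1,M]$ and $\Delta\le c/D^3$ at the end. Put $\mu=\rho_1/8$ and $\tau=\mu/K$.

We have $(1-y)^p=1-py+\frac{p(p-1)}2y^2+O(y^3)$. By Lemma 4 we can order the two laws so that
$$\mathbb E_1(1-u_-)^p-\mathbb E_0(1-u_-)^p\ge c\Delta^2/D^3.\tag{6}$$

Removing $\min\{P_i^u,\tau\}$ from each light state removes total mass $U$ and uses $V$ of the budget $\beta^p$, where
$$U=\tau\sum_i\big(1-(u_i)_-\big),\qquad V=\tau^p\sum_i\big(1-(u_i)_-\big)^p.$$
Put $\bar U=\mathbb E_0U=\mathbb E_1U\le\mu$ and $\bar V=\mathbb E_0V\le K\tau^p$. Under $\nu_1$, removing the same expected mass thus costs more. We now tune the instance so that the adversary's threshold is $\tau$.

**The row.** Choose $N_1$ good states, disjoint from $\mathcal Z$ and from the light states. Give each the fixed mass $t_1$, where $t_0,t_1>0$ solve
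$$Mt_0=N_1t_1+\bar U,\qquad N_1t_1^p+Mt_0^p+\bar V=\beta^p.\tag{7}$$
The $p$th root of the left side of the second equation lies between $N_1^{-1/q}N_1t_1$ and $N_1^{-1/q}(2N_1t_1+2\mu)$. So a solution exists by continuity, and $3\rho_1/8\le N_1t_1\le\rho_1$. In particular, $t_1\ge3\tau$ and $t_0\le9\tau$. The mass condition of Appendix E holds.

**The values.** Define
$$p\lambda=\frac b{t_1^{p-1}+t_0^{p-1}},\qquad\eta=p\lambda t_0^{p-1},\qquad\ell=\eta+p\lambda\tau^{p-1}\le b,$$
and let $w=\ell$ on the light states. With $h=b(N_1/K)^{p-1}$, the bounds on $t_0,t_1$ give
$$\ell\asymp\lambda\tau^{p-1}\asymp h.$$
Put $\sigma_0=\ell\mu\,\mathbb Eu_+$, which is the same under both laws.

**A lower bound on $\sigma$ under $\nu_1$.** Consider the Lagrangian
$$\langle x,w\rangle+\lambda\big(\|x-P^u\|_p^p-\beta^p\big)-\eta\Big(\sum_ix_i-1\Big).$$
Its minimizer over $x\ge0$ adds $t_0$ to each state of $\mathcal Z$, leaves $\tau(u_i)_+$ on light state $i$, and vanishes elsewhere. By weak duality and (7),
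$$\sigma(P^u,w)\ge\ell\tau\sum_i(u_i)_++\lambda(V-\bar V)+\eta(U-\bar U).$$
Taking expectations and using (6),
$$\mathbb E_1\sigma\ge\sigma_0+c\,h\mu\Delta^2/D^3.\tag{8}$$

**An upper bound on $\sigma$ under $\nu_0$.** Let $\theta=\min\{1,\bar U/U,\bar V/V\}$. Remove all mass from the good states and $\theta\tau(1-(u_i)_-)$ from light state $i$, and spread the removed mass evenly over $\mathcal Z$. This is feasible by (7), because $\theta U\le\bar U$ and $\theta^pV\le\bar V$. Hence
$$\sigma(P^u,w)\le\ell\tau\sum_i(u_i)_++\ell(1-\theta)U,\qquad(1-\theta)U\le|U-\bar U|+C\tau^{1-p}|V-\bar V|.$$
Both $U$ and $\tau^{1-p}V$ are sums of $K$ independent terms, each with range at most $C\tau\Delta$. Therefore
$$\mathbb E_0\sigma\le\sigma_0+Ch\mu\Delta/\sqrt K,\qquad\sigma(P^u,w)\le Ch\mu\Delta\ \text{ for all }u.\tag{9}$$

**Choice of parameters.** Fix a large constant $C_1$ and then a small constant $c_1$. Set
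$$b=\frac{c_1B}{D^3},\qquad\Delta^2=\frac{C_1D^3\epsilon}{Hh\mu}\asymp\frac{D^6(K/N_1)^{p-1}}{\rho X}.$$
Then $(h\mu\Delta)^2\le C_1c_1B\epsilon/H\le C_1c_1$, so (9) gives $\sigma\le1/2$.

The requirement $\Delta\le c/D^3$ becomes
$$(K/N_1)^{p-1}\le c\rho X/D^{12}.\tag{10}$$
It holds for $K=N_1$, by the hypothesis on $\rho X$. If $p\ge2$, take $K=N_1$. If $p<2$, take the largest integer $K\le M$ satisfying (10). Since either $\rho=1$ or $N=S$, in all cases
$$\Gamma':=N_1X(K/N_1)^{2-p}\ge c\,\Gamma/D^C.$$

Suppose first that $\Delta\sqrt K\ge CD^3$. By (8) and (9), $G\ge c\,h\mu\Delta^2/D^3=cC_1\epsilon/H$. Also $\ell\tau\Delta\sqrt K\asymp h\mu\Delta/\sqrt K$. Both conditions on $G$ in Lemma 5 therefore hold, and
$$T^*\ge\frac{cSA}{\tau\Delta^2}\ge\frac{cSA\,\Gamma'}{D^6}.$$

Suppose instead that $\Delta\sqrt K<CD^3$. The formula for $\Delta^2$ gives $K\le C\rho X$. Then $\Gamma'\le KX\le C\rho X^2$, and part (a) gives $T^*\ge cSA\,\Gamma'$.

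Since $D\asymp\log S$, this proves (b). ∎
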